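# THE LARGEST SAFE CONSTANT STEP SIZE IN A LARGE-UPDATE KERNEL-FUNCTION ALGORITHM FOR LO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang and Ji analysed a large-update interior-point algorithm whose kernel function has a parameter $p\ge1$, and they tested it with constant step sizes. We determine how large a constant step can be if the iterates are to remain positive on all problems with $n$ variables. The update parameter is fixed, the threshold satisfies $1\le\tau=O(n)$, the start is well centered and $n$ is large. For $1\le p\le n^{1/20}$ the largest safe step has order $\sqrt{\log\kappa_p/(n\kappa_p)}$, where $\kappa_p=p(1+\frac1p\log n)^3$. With $p=\log n$, a step of this order gives $\Theta\big(\sqrt{n\log n/\log\log n}\,\log\frac n\varepsilon\big)$ iterations, which improves their bound $O(\sqrt n\log n\log\frac n\varepsilon)$. No kernel function $\frac{t^2-1}2-\int_1^th$ with $h$ nonincreasing and log-convex achieves a better order with a safe constant step, even if it depends on $n$.

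**Keywords:** linear optimization; kernel function; large-update methods; constant step size; lower bound.

## 1. Introduction

We study the linear optimization (LO) problem and its dual,
$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has full row rank.

Peng, Roos and Terlaky [9] used self-regular kernel functions to lower the iteration bound of large-update interior-point methods (IPMs) to $O(\sqrt n\log n\log\frac n\varepsilon)$. Bai, El Ghami and Roos [3] extended the analysis to eligible kernel functions, and this bound became the usual benchmark. Kernel functions meant to close the remaining gap to small-update methods are still being proposed [11]. Ai and Zhang [1] reached $O(\sqrt n\log\frac n\varepsilon)$ in a wide neighborhood by a different algorithm, which gives separate step sizes to two parts of the Newton direction.

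Li, Zhang and Ji [8] introduced the kernel function
$$\psi_p(t)=\frac{t^2-1}2-\int_1^t u^{-2p}e^{p/u-p}\,du,\qquad p\ge1.\tag{1}$$
For a default step size that depends on the iterate, they proved the bound $O\big(p\sqrt n(1+\frac1p\log n)^2\log\frac n\varepsilon\big)$. Their experiments instead use a *constant* step size $\alpha$. They observe that the iteration count falls as $\alpha$ grows, and remark that $\alpha$ must have an upper limit, which they do not determine.

For primal affine scaling, the fraction $2/3$ of the step to the boundary is a sharp threshold for convergence of the dual estimates [7], [12]; see [5] for a primal-dual variant. Iteration lower bounds for IPMs were given by Todd and Ye [10], Deza et al. [6] and Allamigeon et al. [2]. They do not resolve the logarithmic factors that distinguish steep kernel functions. We know of no earlier matching bounds on the constant step size of a large-update kernel method.

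Here we find the limit asked for in [8], up to a constant factor. Under the standing assumptions of Section 2, and for $1\le p\le n^{1/20}$, it is
$$\sqrt{\frac{\log\kappa_p}{n\kappa_p}},\qquad\text{where }\ \kappa_p=p\Big(1+\frac{\log n}p\Big)^3.$$
Every step size below a small multiple of this value works on all problems (Theorem 1). Every step size above a large multiple leaves the positive orthant on some problem, from a start on the central path (Theorem 2). For $p=\log n$ the resulting iteration bound is smaller than that of [3], [8], [9] by a factor $\sqrt{\log n\log\log n}$. The construction applies to all kernel functions of the log-convex class defined in Section 2. It shows that, for safe constant steps, (1) with $p=\log n$ has the optimal order in this class (Corollary 1).

Two sources of ideas should be named. The upper bound measures one-sided deviations of the products $x_is_i$, as in [1], but does so at a continuum of levels. The hard problems use repeated folding by absolute values, as in Ben-Tal and Nemirovski [4], and repeated coordinates as weights, as in [6].

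Section 2 describes the algorithm and Section 3 the kernel functions. Section 4 treats small steps and Section 5 large steps. Section 6 derives the iteration complexity, and Section 7 concludes.

Products and roots of vectors are taken coordinatewise, $e$ is the all-one vector, and $\|\cdot\|$ is the 2-norm. We write $[a]_+=\max\{a,0\}$ and $L=\log n$. A superscript $+$ marks the next iterate.

## 2. Preliminaries

Let $\mathcal K$ be the class of functions
$$\psi(t)=\frac{t^2-1}2-\int_1^th(u)\,du,$$
where $h:(0,\infty)\to(0,\infty)$ is continuously differentiable, nonincreasing and log-convex, with $h(1)=1$ and $\int_0^1h=\infty$. It contains (1), the logarithmic kernel ($h=1/t$) and the self-regular kernels with $h=t^{-q}$, $q>1$.

For a strictly feasible point and $\mu>0$, put
$$v=\sqrt{xs/\mu},\qquad w=v^2,\qquad\Psi(v)=\sum_i\psi(v_i),\qquad g=-\nabla\Psi(v).$$
The search direction is the unique solution of
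$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu vg.\tag{2}$$

**Algorithm 1** (the algorithm of [8] with constant step size $\alpha>0$).

```
(x, y, s) := (x⁰, y⁰, s⁰);  μ := 1
while nμ > ε do
    μ := (1 − θ)μ
    while Ψ(v) > τ do
        solve (2)
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
```

An *iteration* is one pass of the inner loop.

**Standing assumptions.** The numbers $\theta\in(0,1)$ and $\tau_0>0$ are fixed, $1\le\tau\le\tau_0n$, and $0<\varepsilon\le1$. The start is strictly feasible, with $v^0\ge e$ and $\Psi(v^0)\le\tau$. This includes the usual choice $x^0=s^0=e$. The dimension $n$ is sufficiently large. All constants, including the lower bound on $n$, depend only on $\theta$ and $\tau_0$. In particular, $\psi$ may vary with $n$.

A run *breaks down* if a step makes a coordinate of $x$ or $s$ nonpositive. Given $\psi$ and the other parameters, we call $\alpha$ *safe* if no run on a problem with $n$ variables breaks down.

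The vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal and sum to $g$. Define $F(w)=-\sqrt w\,\psi'(\sqrt w)$ and $q=\alpha^2d_xd_s$. Then
$$w_i^+=w_i+\alpha F(w_i)+q_i,\qquad q_i\le\frac{\alpha^2g_i^2}4,\qquad\sum_i[-q_i]_+=\sum_i[q_i]_+\le\frac{\alpha^2\|g\|^2}4.\tag{3}$$

Since $\psi''\ge1$, we have $\psi(t)\ge\frac12(t-1)^2$ and $\|v\|\le\sqrt n+\sqrt{2\Psi(v)}$. Since $h>0$, an update of $\mu$ raises $\Psi$ by at most $\frac\theta{2(1-\theta)}\|v\|^2$ (compare [8, Lemmas 3–5]). Hence there are constants $C_1\ge\tau_0$ and $B>1$ such that $\Psi\le C_1n$ after every update, and
$$\Psi(v)\le C_1n\ \Longrightarrow\ \|v\|^2\le(B-1)n.\tag{4}$$

## 3. The kernel functions and their properties

For $\psi\in\mathcal K$, let $t_\psi\in(0,1)$ be the solution of $h(t_\psi)=n^{1/4}$. We measure the steepness of $\psi$ by
$$\kappa(\psi)=\min\Big\{n^{1/20},\ \frac{-h'(t_\psi)}{t_\psi h(t_\psi)}\Big\}.$$

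**Lemma 1.** *Let $\psi\in\mathcal K$ and $\kappa=\kappa(\psi)$. Then $\kappa\ge L/4$, and*
$$h(t')\ge h(t)\exp\big(\kappa(t^2-t'^2)/2\big)\qquad(0<t'\le t\le t_\psi).\tag{5}$$
*Moreover, $\kappa(\psi_p)=\Theta(\kappa_p)$ for $1\le p\le n^{1/20}$.*

**Proof.** The function $-h'/h$ is nonincreasing, and its integral over $[t_\psi,1]$ is $L/4$. This gives the first claim. For $u\le t_\psi$ we have $-h'(u)/h(u)\ge\kappa u$, and integration gives (5).

For $\psi_p$, the number $\zeta=1/t_\psi$ satisfies $p(\zeta-1)+2p\log\zeta=L/4$. Hence $1+L/(12p)\le\zeta\le1+L/p$. The second entry of the minimum is $p\zeta^3+2p\zeta^2=\Theta(\kappa_p)$, and $\kappa_p\le2n^{1/20}$. ∎

For the rest of this section and in Section 4, let $\psi=\psi_p$ with $1\le p\le n^{1/20}$. Then $F(w)=H(w)-w$, where
$$H(w)=w^{1/2-p}e^{p/\sqrt w-p},\qquad\ell(w):=-\frac{H'(w)}{H(w)}=\frac p{2w^{3/2}}+\frac{p-1/2}w.$$
We have $F'=-1-\ell H$ and $F''=(\ell^2-\ell')H$. So $F$ is decreasing and convex, with $F(1)=0$ and $p\le|F'(1)|\le2p$. For $w\le1$ we have $w\ell\ge1$, and therefore $-\ell'\le\frac{3\ell}{2w}\le\frac32\ell^2$. It follows that, for $w\le1$,
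$$\frac p{2w^{3/2}}\le\ell\le\frac{3p}{2w^{3/2}},\qquad F''\le\tfrac52\ell|F'|,\qquad(F^2)''\le7F'^2.\tag{6}$$
From $h(1+u)\le1/(1+2pu)$ we also get
$$\psi'(1+u)\ge u+\min\{\tfrac12,pu\}\qquad(u\ge0).\tag{7}$$

Put
$$\lambda=1+\frac Lp,\qquad Q=p\lambda,\qquad\rho=Q^{1/4},\qquad D=\frac{\log\kappa_p}{132\,\kappa_p},\qquad\alpha_0=\sqrt{\frac D{Bn}}.$$
Note that $L\le Q\le\kappa_p\le Q^3$ and $\alpha_0|F'(1)|\le\frac12$. Define $u_*<1$ by $\alpha_0|F'(u_*)|=1$, and let $u_0=u_*-D$.

**Lemma 2.** *The following hold.*

(a) $F(u_*)\ge16\rho$, $\ 1-\sqrt{u_*}\ge L/(9Q)$, *and* $u_0>D$.

(b) *For $w\ge u_0$, we have $\alpha_0|F'(w)|\le\rho$ and $\alpha_0H(w)/w\le18\rho/Q$.*

**Proof.** Let $\zeta=u_*^{-1/2}$. Then
$$\ell(u_*)H(u_*)=\alpha_0^{-1}-1\in[\sqrt n-1,\,n],\qquad p(\zeta-1)\le\log H(u_*)\le3p(\zeta-1).$$
As $\ell(u_*)\ge1$, we obtain $\zeta\le\lambda$. Thus $\ell(u_*)\le\frac32\kappa_p\le3n^{1/20}$, so $H(u_*)\ge n^{1/3}$ and $\zeta\ge1+L/(9p)$. This proves the first two inequalities of (a). Also $D/u_*\le\lambda^2D=\log\kappa_p/(132Q)<\frac12$, so $u_0>u_*/2>D$.

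By (6), $F''/|F'|\le11\kappa_p$ on $[u_0,u_*]$. Hence
$$\alpha_0|F'(u_0)|\le e^{11\kappa_pD}=\kappa_p^{1/12}\le\rho.$$
Finally, $H\le|F'|/\ell$ and $u_0\ell(u_0)\ge p\zeta/2\ge Q/18$. This gives (b) at $w=u_0$, and both functions in (b) are decreasing. ∎

## 4. Analysis of the algorithm with a small step

### 4.1. An invariant set of iterates

The analysis in [8] allows for every point with $\Psi=O(n)$. A run with a small constant step visits a much smaller set. Let
$$E_u(w)=\sum_i[u-w_i]_+.$$
Call an iterate *regular* if $\Psi(v)\le C_1n$ and
$$E_u(w)\le\frac D{\alpha_0|F'(u)|}\qquad\text{for all }u\in[u_*,1].\tag{8}$$
The case $u=u_*$ of (8) shows that $w_i\ge u_0$ for all $i$.

**Lemma 3.** *At a regular iterate, $\|g\|^2\le Bn$.*

**Proof.** By (8), Lemma 2(b) and the monotonicity of $E_u$ in $u$, we have $|F'(u)|E_u\le\rho D/\alpha_0$ on $[u_0,1]$. For $w\le1$, Taylor's formula gives $F(w)^2=\int_w^1(F^2)''(u)(u-w)\,du$. Since $g_i^2=F(w_i)^2/w_i$, (6) yields
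$$\sum_{w_i<1}g_i^2\le\frac7{u_0}\int_{u_0}^1F'(u)^2E_u\,du\le\frac{7\rho D}{\alpha_0}\cdot\frac{F(u_0)}{u_0}\le\frac{126\rho^2}Q\,Bn\le n.$$
The other coordinates satisfy $|g_i|\le v_i$, so (4) finishes the proof. ∎

### 4.2. Decrease of the barrier function

Let $\bar p=\min\{p,L\}$ and $\bar v=1+1/(2\bar p)$.

**Lemma 4.** *A step of size $\alpha\le\alpha_0$ from a regular iterate gives a strictly feasible regular iterate, and*
$$\Psi(v^+)\le\Psi(v)-\frac{\alpha\bar p}8\sum_{v_i\le\bar v}\psi(v_i).\tag{9}$$

**Proof.** The entries of $\alpha d_x$ and $\alpha d_s$ are at most $\alpha\|g\|\le\sqrt D<\sqrt{u_0}$ in absolute value. So the new point is strictly feasible.

Write $\hat w_i=w_i+\alpha F(w_i)$, and fix $u\in[u_*,1]$. If $w_i\ge u$, then $\hat w_i\ge\min\{w_i,1\}\ge u$. If $w_i<u$, then $F(w_i)\ge|F'(u)|(u-w_i)$ by convexity. As $\alpha|F'(u)|\le1$, (3) and Lemma 3 give
$$E_u(w^+)\le(1-\alpha|F'(u)|)E_u(w)+D\alpha/\alpha_0.$$
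Thus (8) is preserved. In particular, $w_i^+\ge u_0$.

The function $\phi(w)=\psi(\sqrt w)$ has derivative $-F(w)/(2w)=\frac12(1-H(w)/w)$. It is therefore convex, and $|\phi'|\le9\rho/(\alpha_0Q)$ on $[u_0,\infty)$. With $G_i=\phi(w_i)-\phi(\hat w_i)$, (3) gives
$$\Psi(v^+)\le\Psi(v)-\sum_iG_i+\frac{9\rho}{2Q}\,\alpha\|g\|^2.\tag{10}$$
We estimate $G_i$, dropping the index. With $w(t)=w+tF(w)$,
$$G=\int_0^\alpha\frac{F(w)F(w(t))}{2w(t)}\,dt.$$

*Case $w\ge1$.* Here $1\le w(t)\le w$ and $|F(w(t))|\ge\frac12|F(w)|$, so $G\ge\alpha g^2/4$. If also $v\le\bar v$, then (7) gives $\psi(v)\le(v-1)|g|\le g^2/\bar p$. Hence $G\ge\alpha\bar p\,\psi(v)/4$.

*Case $w<1$.* Let $G'=\phi(w)-\phi(\min\{\hat w,1\})$. For $t\le\alpha/(2\rho)$, Lemma 2(b) gives $F(w(t))\ge\frac12F(w)$ and $w(t)\le2w$. Hence $G'\ge\alpha g^2/(16\rho)$. Also $\hat w\ge w+\alpha p(1-w)$, so $G'\ge\alpha p\,\psi(v)$ by convexity.

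If $\hat w\le1$, then $G=G'$. If $\hat w>1$, then $w<u_*$, because $\alpha F(w)\le1-w$ on $[u_*,1]$. In that event $g\ge F(w)\ge16\rho$, and $\phi(\hat w)\le\frac12(\hat w-1)\le\frac12\alpha g\le\frac12G'$. So $G\ge G'/2$ in either event.

In both cases $G_i\ge\alpha g_i^2/(32\rho)$. The last term of (10) is therefore at most $144Q^{-1/2}\sum G_i\le\frac12\sum G_i$. This proves (9), and with it $\Psi(v^+)\le C_1n$. ∎

**Theorem 1.** *Let $\psi=\psi_p$ with $1\le p\le n^{1/20}$. Under the standing assumptions, every step size*
$$\alpha\le\alpha_0=\sqrt{\frac{\log\kappa_p}{132B\,n\kappa_p}}$$
*is safe, and each inner loop ends after $O\big(\frac1\alpha\big(1+\frac1p\log(2+\frac n\tau)\big)\big)$ iterations.*

**Proof.** The start is regular because $v^0\ge e$. An update of $\mu$ increases $w$ and leaves $\Psi\le C_1n$, so it preserves regularity. By Lemma 4, all iterates are strictly feasible and regular.

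By (3), $v_i^+\le T(v_i)$, where $T(t)=t-\frac\alpha2\psi'(t)$. The function $T$ is convex, and $T(\bar v)\le\bar v$. Lemma 2 gives
$$T(\sqrt{u_0})\le1-\frac L{9Q}+\frac{9\rho}Q.$$
The right side is at most $1$ if $\rho\le L/81$. Otherwise it is at most $1+9(81/L)^3\le\bar v$. So, within an inner loop, a coordinate that is at most $\bar v$ remains so. A coordinate above $\bar v$ satisfies, by (7),
$$v_i^+-1\le(1-\alpha/2)(v_i-1)-\alpha/4.\tag{11}$$

Let $S$ be the set of coordinates that exceeded $2$ just before the update of $\mu$. Then $|S|\le2\tau$. Just after the update, $\sum_{i\in S}(v_i-1)^2=O(\tau)$, and $v_i=O(1)$ for $i\notin S$. By (11), after $O(1/\alpha)$ iterations only coordinates of $S$ can exceed $\bar v$, and those that do satisfy $\sum(v_i-1)^2\le\tau/16$. Since $\psi(1+u)\le u+u^2/2$ for $u\ge0$, the Cauchy–Schwarz inequality shows that they contribute at most $\tau/2$ to $\Psi$.

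From then on, (9) gives $\Psi(v^+)\le(1-\alpha\bar p/16)\Psi(v)$ as long as $\Psi(v)>\tau$. The loop ends after $O\big(1+\log(C_1n/\tau)/(\alpha\bar p)\big)$ further iterations. As $\tau\ge1$, the stated bound follows. ∎

## 5. Breakdown with a large step

In this section $\psi$ is any member of $\mathcal K$. We construct a problem on which the terms $q_i$ of (3) act again and again on the same product $x_is_i$. They lower it to a level just above that at which the barrier starts to matter. One more step then makes $h$ so large that the following step is infeasible.

### 5.1. A family of problems

Let $\vartheta=\frac14((1-\theta)^{-1/2}-1)^2$. If $\tau\le\vartheta n$, put $\beta_0=1$. Otherwise define $\beta_0>1$ by $n\psi(\beta_0)=\tau$. We start at $v^0=\beta_0e$. After the first update, $\mu=1-\theta$ and $v=\beta e$, where $\beta=\beta_0/\sqrt{1-\theta}$. From $\psi''\ge1$ and $0<h\le1$ on $[1,\infty)$ we get
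$$\beta-1=\Theta(1),\qquad\gamma:=\psi'(\beta)=\Theta(1),\qquad n\psi(\beta)\ge\tau+\vartheta n.\tag{12}$$
Everything below happens in the first inner loop.

Split $n'\le n/2$ indices into cyclically ordered blocks of sizes $m_0,m_1,\dots$. Let $f_j\in\mathbb R^{n'}$ be the indicator vector of block $j$, scaled to unit length. Let $U$ be an orthogonal matrix with $Uf_j=f_{j+1}$, cyclically. Define the matrix with $n$ columns
$$A=\begin{pmatrix}I-U&-I-U&0\\0&0&I_{n-2n'}\end{pmatrix}.$$
It has full row rank, since $AA^T=\operatorname{diag}(4I,I)$. We call the last $n-2n'$ coordinates the *padding*.

Consider points $x=(\xi,\eta,x')$ and $s=(\eta,\xi,s')$ with
$$\xi=\sigma\sqrt\mu\sum_j(Y_j+X_j)f_j,\qquad\eta=\sigma\sqrt\mu\sum_j(Y_j-X_j)f_j,\qquad Y_j>|X_j|,$$
where $\sigma>0$ is a scale. Write $v_j$ for the value of $v$ on block $j$, and put $z_j=v_j^2/\sigma^2$ and $r_j=\alpha F(v_j^2)/\sigma^2$. Then
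$$Y_j^2=X_j^2+m_jz_j.\tag{13}$$
The initial values $X_j$ may be chosen freely. They determine the $Y_j$ through (13) with $v_j=\beta$. We take $x'=s'=\beta_0e$ initially, and set $b=Ax^0$, $c=s^0$, $y^0=0$.

**Lemma 5.** *Until a breakdown, the iterates keep this form. The increments $\dot X_j,\dot Y_j$ in one step satisfy, cyclically in $j$,*
$$\dot X_{j+1}=\dot Y_j=\frac{X_j}{Y_j}\dot X_j+\frac{m_jr_j}{2Y_j},\tag{14}$$
$$z_j^+=z_j-\frac{z_j}{Y_j^2}\dot X_j^2+r_j\Big(1+\frac{X_j\dot X_j}{Y_j^2}+\frac{m_jr_j}{4Y_j^2}\Big).\tag{15}$$
*On the padding, $w^+=w+\alpha F(w)$.*

**Proof.** The cyclic system (14) is solvable because $|X_j/Y_j|<1$. Its solution defines $\Delta\xi$ and $\Delta\eta$. We complete these by $\Delta x'=0$ and $\Delta s'=\mu F(w)/x'$.

The first equality in (14) says that $\Delta\xi-\Delta\eta=U(\Delta\xi+\Delta\eta)$. Hence $A\Delta x=0$, and
$$\Delta s=(\Delta\eta,\Delta\xi,\Delta s')=A^T\big(\tfrac12(\Delta\eta-\Delta\xi),\,\Delta s'\big).$$
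The second equality is the last equation of (2). By uniqueness, this is the search direction. Finally, (13) gives $m_jz_j^+=m_j(z_j+r_j)+\dot Y_j^2-\dot X_j^2$, and substituting (14) gives (15). ∎

### 5.2. A scalar recursion

Let $N=2^J$ be large, $M=N^6$ and $K=(2N-1)M$. For integers $0\le k\le2NM$, define
$$Z_1(k)=NM-k,\qquad Z_{j+1}(k)=|Z_j(k)|-2^{J-j}M\quad(1\le j\le J),\qquad Z=Z_{J+1}.$$
Let $d(k)$ be the distance from $k$ to $2M\mathbb Z$. By induction, $|Z_j|\le2^{J-j+1}M$ for all $j$, and $Z_j(k)\equiv\pm k\pmod{2M}$ for $j\le J$. Therefore
$$|Z_j(k)|\ge d(k)\quad(j\le J),\qquad|Z(k)|=M-d(k).\tag{16}$$
So $Z$ is a zigzag with the $N$ zeros $M,3M,\dots,K$. One block will follow the recursion
$$\bar z_{k+1}=\bar z_k-\frac{\bar z_k}{Z(k)^2+\bar z_k}\qquad(0\le k\le K).\tag{17}$$

**Lemma 6.** *Let $0<\omega\le1-\theta$. Then (17) has a decreasing solution with $N/4\le\sqrt{\bar z_0}\le7N/\theta$ for which one of the following holds:*

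(i) $\bar z_K=\frac34$ *and* $\omega\bar z_0\le\frac12$;

(ii) $\bar z_K=\omega\bar z_0+\frac34$ *and* $\omega\bar z_0>\frac12$.

**Proof.** The map in (17) is $z\mapsto z-1$ if $Z(k)=0$. Otherwise it is an increasing bijection of $(0,\infty)$. So every $\bar z_K\ge\frac34$ determines a decreasing solution, and $\bar z_0$ is a continuous increasing function of $\bar z_K$. Each value of $|Z|$ occurs at most $2N$ times for $k<K$. Hence
$$\bar z_0-\bar z_K\le2N\sum_{i\ge0}\frac{\bar z_0}{i^2+\bar z_0}\le6N\sqrt{\bar z_0}.\tag{18}$$

If the choice $\bar z_K=\frac34$ does not give (i), then $\omega\bar z_0>\frac12$ for all $\bar z_K\ge\frac34$. The quantity $\bar z_K-\frac34-\omega\bar z_0$ is negative at $\bar z_K=\frac34$, and by (18) it is positive for large $\bar z_K$. A zero gives (ii). In both cases, (18) yields $\theta\bar z_0\le6N\sqrt{\bar z_0}+\frac34$, which proves the upper bound.

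For the lower bound, let $k\ge3M$ be a zero of $Z$. Each step $k-i$ with $1\le i\le\sqrt{\bar z_k}$ lowers $\bar z$ by at least $\frac12$; note that $\sqrt{\bar z_k}\le M$. Step $k-2M$ lowers it by $1$. Thus $\sqrt{\bar z_{k-2M}}\ge\sqrt{\bar z_k}+\frac14$. Summing over the zeros gives $\sqrt{\bar z_0}\ge N/4$. ∎

### 5.3. An upper limit for the step size

**Theorem 2.** *Under the standing assumptions there is a constant $C$ with the following property. Let $\psi\in\mathcal K$, $\kappa=\kappa(\psi)$ and*
$$\alpha\ge C\sqrt{\frac{\log\kappa}{n\kappa}}.$$
*Then Algorithm 1 breaks down in its first inner loop on some problem with $n$ variables, from a start on the central path. If $\tau\le\vartheta n$, the start can be taken as $x^0=s^0=e$.*

**Proof.** The algorithm is invariant under positive scaling of the columns of $A$. So the last assertion follows from the choice $\beta_0=1$.

First take two blocks, with $m_0=\lfloor n/2\rfloor-1$, $m_1=1$, $\sigma=1$ and $X_0=X_1=0$. By (14), one step gives $Y_1+X_1<\beta-\alpha\gamma\sqrt{m_0}/2$. This is negative if $\alpha\ge C_2/\sqrt n$, for a suitable constant $C_2$. From now on, assume $\alpha\le C_2/\sqrt n$.

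*The problem.* Let $N=2^J$ be the largest power of two not exceeding $\frac\theta{84}\sqrt{\kappa/\log\kappa}$. By Lemma 1, $N\to\infty$ with $n$. Since $\kappa\le n^{1/20}$, we have $n^{-1/2}\le N^{-20}$. Define $t_0\le t_\psi$ by
$$h(t_0)=\sqrt n\,N^{-10}.$$
Apply Lemma 6 with $\omega=t_0^2/\beta^2$, and put $\sigma=\beta/\sqrt{\bar z_0}$. Then
$$\sigma=\Theta(1/N),\qquad\omega\bar z_0=t_0^2/\sigma^2,\qquad\kappa\sigma^2\ge144\log\kappa\ge288\log N.\tag{19}$$
We use the following blocks.

| Block | Size | Purpose |
|---|---|---|
| $0$ | $\lceil(2\sigma/(\alpha\gamma))^2\rceil$ | moves $X_1$ at unit speed |
| $1,\dots,J$ | $N$ each | fold this motion into the zigzag $Z$ |
| $J+1$ | $1$ | follows (17) |
| $J+2$ | $1$ | receives the final, very long step |

Choose $C$ so large that $2\sigma/(\alpha\gamma)\le\sqrt n/2$. Then $n'\le n/2$ and $\alpha\sqrt n/\sigma=\Omega(1)$. The bound $\alpha\le C_2/\sqrt n$ gives $\sqrt{m_0}/\sigma=\Omega(\sqrt n)$.

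Start with $X_0=0$ and $X_1=NM$, and choose the remaining $X_j$ successively so that
$$X_{j+1}=Y_j-2^{J-j}M\quad(1\le j\le J),\qquad X_{J+2}=Y_{J+1}+M.\tag{20}$$
By (14), the relations (20) hold at all later times.

Suppose that there is no breakdown. We show that after $k$ iterations, for $0\le k\le K+1$,
$$\Psi>\tau,\qquad|X_0|\le\tfrac12Y_0,\qquad|v_j-\beta|\le\tfrac{\beta-1}2\ \ (j\ne J+1),\qquad|z_{J+1}-\bar z_k|\le\tfrac18.\tag{21}$$
This is true for $k=0$. Assume it at times $0,\dots,k$, where $k\le K$. The constants in Steps 1–4 do not depend on $k$, and at most $K+1\le2N^7$ iterations are involved.

*Step 1: the increments are bounded.* Consider a time up to $k$. By Lemma 6, (19) and (21), we have $z_{J+1}\ge\frac58$ and $t_0\le v_{J+1}=O(1)$. Hence
$$r_{J+1}=O(\alpha N^2h(t_0))=O(N^{-8}),\qquad r_j=O(\alpha N^2)=O(N^{-18})\quad(j\ne J+1).$$
The terms $|m_jr_j/(2Y_j)|$ with $j\ge1$ therefore sum to $o(1)$. For $j=0$,
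$$\frac{m_0r_0}{2Y_0}=-\frac{\alpha\sqrt{m_0}\,\psi'(v_0)}{2\sigma}\sqrt{1-X_0^2/Y_0^2}=O(1).\tag{22}$$
Going around the cycle (14), we find $|\dot X_j|\le|\dot X_1|+o(1)$ for all $j$, and $|\dot X_1|\le\frac12|\dot X_0|+O(1)$. So all $\dot X_j=O(1)$, and (15) becomes
$$z_j^+=z_j-z_j\dot X_j^2/Y_j^2+O(|r_j|).\tag{23}$$

*Step 2: block $0$.* We have $Y_0=\Omega(\sqrt n)$, so by (23) each iteration changes $v_0^2$ by $O(N^{-20})$. Up to time $k+1$, therefore,
$$v_0=\beta+O(N^{-13}),\qquad X_0=O(N^7),\qquad X_0/Y_0=O(N^{-13}).$$
The first estimate also holds on the padding. It thus covers all but $2(JN+2)=o(n)$ coordinates, and (12) gives $\Psi>\tau$ at time $k+1$.

Convexity of $h$ gives $\psi''(t)\le1+1/(t-1)$ for $t>1$. So the expression (22) equals $-1+O(N^{-13})$. Consequently $\dot X_1=-1+O(N^{-13})$ up to time $k$, and
$$X_1=Z_1+O(N^{-6})\quad\text{up to time }k+1.\tag{24}$$

*Step 3: blocks $1,\dots,J$ and $J+2$.* Let $l\le k$ and $1\le j\le J$. At time $l$ we have $m_jz_j=\Theta(N^3)$, so $0\le Y_j-|X_j|=O(N^{3/2})$. By (20) and (24),
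$$|X_j-Z_j|\le R\qquad(1\le j\le J+1)$$
for some $R=\Theta(JN^{3/2})$. For $1\le j\le J$, (13) and (16) now give both $Y_j=\Omega(N^{3/2})$ and $Y_j\ge d(l)-R$. Each value of $d$ occurs at most $2N$ times. Splitting the sum at $d(l)=2R$, we obtain
$$\sum_{l\le k}Y_j^{-2}=O\big(N(RN^{-3}+R^{-1})\big)=O(JN^{-1/2}).$$
By (23), $v_j=\beta+o(1)$ at time $k+1$. The same holds for $j=J+2$, because $Y_{J+2}\ge M$.

*Step 4: block $J+1$.* Write $z=z_{J+1}$ at a time $l\le k$.

Suppose that $|Z(l)|\le M/2$. Then $Y_j\ge M/3$ for $1\le j\le J$, and so $Y_j-|X_j|\le m_jz_j/Y_j=O(N^{-3})$. From (14), (20) and Step 2,
$$X_{J+1}=Z(l)+O(JN^{-3}),\qquad|\dot X_{J+1}|=1+O(JN^{-3}).\tag{25}$$
Since $z\ge\frac58$, it follows that
$$\frac{z\dot X_{J+1}^2}{Y_{J+1}^2}=\frac z{Z(l)^2+z}\big(1+O(JN^{-3})\big).$$
If instead $|Z(l)|>M/2$, then $|X_{J+1}|\ge M/3$, and both of these fractions are $O(N^{-10})$.

As $z\le2\bar z_l$, we have $z/(Z(l)^2+z)\le2(\bar z_l-\bar z_{l+1})$. The map in (17) has derivative in $[0,1]$ on $[\frac14,\infty)$, so the errors of the individual steps at most add up. At time $k+1$, (23) therefore gives
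$$|z_{J+1}-\bar z_{k+1}|=O(JN^{-3}\bar z_0+KN^{-8})=O(J/N).$$
This completes the induction for (21).

*Step 5: the breakdown.* Consider time $K+1$, and note that $\bar z_{K+1}=\bar z_K-1$. In case (i) of Lemma 6, (21) gives $z_{J+1}<0$, a contradiction.

In case (ii), (19) and (21) give
$$\sigma^2/8\le v_{J+1}^2\le t_0^2-\sigma^2/8.$$
By (5) and (19), $h(v_{J+1})\ge h(t_0)e^{\kappa\sigma^2/16}\ge\sqrt n\,N^8$. Hence $r_{J+1}=\Omega(N^8\alpha\sqrt n/\sigma)=\Omega(N^8)$.

The first estimate in (25) used only (20), (21) and (24), so it remains valid at this time. As $|Z(K+1)|=1$, we get $Y_{J+1}=O(N)$ and $Y_{J+2}=O(N^6)$. Equation (14) for $j=J+1$ gives
$$|\dot X_{J+2}|+|\dot X_{J+1}|\ge\frac{r_{J+1}}{2Y_{J+1}}=\Omega(N^7).$$
The other equations of the cycle give $|\dot X_{J+1}|\le\frac12|\dot X_{J+2}|+O(1)$, as in Step 1. Thus $\chi:=|\dot X_{J+2}|/Y_{J+2}=\Omega(N)$.

Since $\Psi>\tau$, this step is taken. We have $z_{J+2}=\Theta(N^2)$ and $r_{J+2}=o(1)$, so (15) yields
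$$z_{J+2}^+\le z_{J+2}(1-\chi^2)+|r_{J+2}|(2+\chi)<0.$$
This is again a contradiction. ∎

## 6. Iteration complexity

A limit on the step size bounds the iteration count from below on every problem, not only on those of Section 5.

**Lemma 7.** *Let $\psi\in\mathcal K$ and $\alpha<1$. A run that does not break down takes at least*
$$\frac{\log(n/\varepsilon)-2\log(1+\sqrt{2\tau_0})}{-\log(1-\alpha)}$$
*iterations.*

**Proof.** Since $F(w)\ge-w$ and $\sum q_i=0$, (3) gives $(x^+)^Ts^+\ge(1-\alpha)x^Ts$. The gap $x^Ts$ starts at $n$ or more. At termination it equals $\mu\|v\|^2\le(1+\sqrt{2\tau_0})^2\varepsilon$. ∎

**Theorem 3.** *Let $\psi=\psi_p$ with $1\le p\le n^{1/20}$. Under the standing assumptions, the supremum of the safe constant step sizes is $\Theta\big(\sqrt{\log\kappa_p/(n\kappa_p)}\big)$.*

*Suppose in addition that $\tau=\tau_0n$ or $p\ge\log n$. Then Algorithm 1 with $\alpha=\alpha_0$ takes*
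$$\Theta\Big(\sqrt{\frac{n\kappa_p}{\log\kappa_p}}\,\log\frac n\varepsilon\Big)$$
*iterations on every problem, and no safe constant step gives a smaller order.*

**Proof.** The first claim follows from Theorems 1 and 2 and Lemma 1. There are at most $\lceil\theta^{-1}\log(n/\varepsilon)\rceil$ updates of $\mu$. Under either additional hypothesis, Theorem 1 bounds each inner loop by $O(1/\alpha_0)$ iterations. Lemma 7 gives the lower bounds. ∎

This count is smaller than the bound of [8, Theorem 2] by a factor of order $\sqrt{(p+\log n)\log\kappa_p}$.

**Corollary 1.** *Under the standing assumptions, the kernel function (1) with $p=\log n$ and $\alpha=\alpha_0$ gives*
$$O\Big(\sqrt{\frac{n\log n}{\log\log n}}\,\log\frac n\varepsilon\Big)$$
*iterations. Conversely, for every $\psi\in\mathcal K$ and every safe constant step size, Algorithm 1 takes $\Omega\big(\sqrt{n\log n/\log\log n}\,\log\frac n\varepsilon\big)$ iterations on every problem.*

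**Proof.** For $p=\log n$ we have $\kappa_p=8\log n$, and Theorem 3 applies. For any $\psi\in\mathcal K$, Lemma 1 gives $\kappa(\psi)\ge\frac14\log n$. By Theorem 2, a safe step is then $O\big(\sqrt{\log\log n/(n\log n)}\big)$. Now apply Lemma 7. ∎

**Remark 1.** The theorems are asymptotic and say nothing about the five-variable example of [8]. Still, the main term $\log(n/\varepsilon)/|\log(1-\alpha)|$ of Lemma 7 is close to the results reported there. For $n=5$, $\varepsilon=10^{-8}$ and $\alpha=0.1,\,0.3,\,0.5$, it is about $190$, $56$ and $29$. The smallest counts in [8, Table 1] are $196$, $59$ and $31$.

## 7. Concluding remarks

We have determined, for $1\le p\le n^{1/20}$, the order of the largest safe constant step in the algorithm of Li, Zhang and Ji. With $p=\log n$, a constant step replaces the factor $\log n$ in their iteration bound by $\sqrt{\log n/\log\log n}$. No kernel function in $\mathcal K$ reduces this factor further with a safe constant step.

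The lower bound does not cover variable step sizes or kernel functions outside $\mathcal K$. We do not know whether it extends to variable step sizes that are fixed in advance. The exact constant in the threshold, and its order for $p>n^{1/20}$, are also left open.
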